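# Exactness of the Inexact ALM with Geometric Penalties for Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact augmented Lagrange multiplier method (IALM) of Lin, Chen and Ma is the standard solver for convex robust principal component analysis. Its theory requires the penalties to satisfy $\sum_k\mu_k^{-1}=\infty$, yet it is commonly run with $\mu_{k+1}=\rho\mu_k$ for a fixed $\rho>1$. The iterates then always converge, and the open question is whether the limit is a solution. We prove that some ratio $\rho>1$ is safe for all suitably scaled starting points if and only if the objective is sharp. We then prove that every fixed ratio is safe when the low-rank part is incoherent and the corruption is sparse enough, whether adversarial or random. The error decays as $\rho^{-k}$ with a dimension-free constant, and the rank and the support increase monotonically to their true values. For random corruption, the result covers the published default parameters. For well-conditioned matrices it allows a constant fraction of errors at rank up to $n^{1/3}$, apart from logarithms.

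## 1 Introduction

Robust principal component analysis (PCA) separates a data matrix into a low-rank part and a sparse part. It is used in background subtraction, face recognition and image alignment. Its convex formulation, principal component pursuit (PCP), recovers both parts exactly under broad conditions [5, 6, 10]. These guarantees concern the minimizer of PCP, and they do not cover the output of the solver as it is commonly run. We first review the two relevant families of algorithms.

### 1.1 Nonconvex algorithms

Alternating projections (AltProj [15]) recover a $\nu$-incoherent matrix of rank $r$ when a fraction $O(1/(\nu r))$ of each row and column is corrupted. They use $r$ stages, each with $O(\log(1/\epsilon))$ partial singular value decompositions (SVDs). Factorized gradient descent [18] and accelerated alternating projections [4] converge linearly under conditions that also involve the condition number. A recent $\ell_0$ alternating scheme [12] has a local linear rate. All these methods impose a rank constraint on their iterates.

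### 1.2 ADMM-based algorithms

IALM [11] is the alternating direction method of multipliers (ADMM) applied to PCP with growing penalties $\mu_k$. It needs no rank estimate. Lin, Chen and Ma proved that it converges to a solution if $\mu_k$ is nondecreasing and $\sum_k\mu_k^{-1}=\infty$, and that it can fail when the sum is finite. They gave no rate; see also [13, Table I]. They also reported two observations without proof.

- Geometric penalties often work without a later switch to slow growth.
- The rank of the iterates increases monotonically and stops at the true rank. Their partial SVD strategy relies on this, and a similar rank bound was observed in [5].

To our knowledge, neither observation has been proved. The increasing-penalty method of [1] also needs a divergent sum. Results for summable reciprocals, such as [14], show that a limit exists without showing that it is optimal. Sharpness [3] is known to justify geometric steps in the subgradient method [9], and error bounds justify raising the penalty between restarts of ADMM [17]. IALM has no restarts, and its multiplier accumulates every past error.

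### 1.3 Contributions

Our starting point is the analysis of PISA by Zhou, Wang, Luo, Zhu and Li [19]. There, the penalty grows geometrically and each step applies the resolvent of an arbitrary bounded positive semidefinite preconditioner. Errors are bounded in the worst case on a region to which an induction confines the iterates. The stationarity statement of [19] lets the ratio tend to one, so it does not identify the limit for a fixed ratio. We borrow this strategy, but none of the theorems, and obtain three results.

*a) A criterion for exactness.* For every instance of PCP, a safe geometric schedule exists exactly when the objective is sharp (Theorem 3.1).

*b) Every ratio, with monotone iterates.* Singular value thresholding is a preconditioned resolvent step. Under geometric growth, each such step nearly erases the error introduced by the previous one (Lemma 3.1). This proves both observations of [11] under adversarial corruption, for every fixed $\rho>1$ (Theorems 3.2 and 4.1).

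*c) A guarantee for the default parameters.* Under random corruption, the same conclusions hold for the weight, initialization and ratio given in [11] (Theorem 4.2).

**Table 1.** Guarantees for $n\times n$ matrices. Here $\alpha$ is the corrupted fraction, and $K\le r$ is the number of dyadic scales of the singular values.

| Algorithm | Ref. | Penalty | Iterations | Conditions |
|---|---|---|---|---|
| IALM | [11] | $\sum\mu_k^{-1}=\infty$ | no rate | none |
| ADMM | [1] | constant | $O(1/\epsilon)$ | none |
| AltProj | [15] | none | $O(r\log(1/\epsilon))$ | adversarial, $\alpha\lesssim1/(\nu r)$ |
| IALM | Thm. 3.1 | $\rho^2=1+a^2/(36n)$ | $O(na^{-2}\log(n/\epsilon))$ | $a$-sharp |
| IALM | Thm. 4.1 | any fixed $\rho>1$ | $O(\log(1/\epsilon))$ | adversarial, $\alpha\lesssim1/(\nu rK^{3/2})$ |
| IALM | Thm. 4.2(b) | any fixed $\rho>1$ | $O(\log(1/\epsilon))$ | random, $\alpha\lesssim K^{-4}$, (4.2) |

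### 1.4 Organization and Notation

Section 2 presents the model and the algorithm. Section 3 gives the convergence theory, and Section 4 applies it to two corruption models. Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, the modulus $|A|$ and the product $\circ$ are entrywise. The map $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero.

The function $\mathrm{clip}_\lambda(x)=\max\{-\lambda,\min\{\lambda,x\}\}$ acts entrywise. The functions $p(x)=\mathrm{clip}_1(x)$ and $h(x)=x-p(x)$ act on singular values, or equivalently on the eigenvalues of a symmetric matrix. The factorization norm is
$$\gamma(A)=\min\Big\{\max_i\|B_1e_i\|\cdot\max_l\|B_2e_l\|:\ A=B_1^\top B_2\Big\}.$$
We put $\beta=\rho/(\rho-1)$. Positive constants $c,C$, with or without subscripts, depend only on $\rho$.

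## 2 Inexact ALM with Geometric Penalties

### 2.1 Model description

We observe $D=L+S\in\mathbb R^{n\times n}$. The matrix $S$ has support $\Omega$. The matrix $L=U\Sigma V^\top$ has singular values $s_1\ge\dots\ge s_r>0$ and is $\nu$-incoherent:
$$\max_i\|U^\top e_i\|\le u,\qquad \max_i\|V^\top e_i\|\le u,\qquad u:=\sqrt{\nu r/n}.$$
Let $K$ be the number of intervals $[2^m,2^{m+1})$, $m\in\mathbb Z$, that contain some $s_i$. Then
$$1\le K\le\min\{r,\ 2+\log_2(s_1/s_r)\}.$$

### 2.2 Main model

For $\lambda>0$, PCP is the problem
$$\varphi^*=\min_A\varphi(A),\qquad \varphi(A):=\|A\|_*+\lambda\|D-A\|_1.\tag{2.1}$$
Let $\mathrm{dist}(A)$ be the Frobenius distance from $A$ to the solution set. We call $\varphi$ *$a$-sharp* if $\varphi(A)-\varphi^*\ge a\,\mathrm{dist}(A)$ for all $A$.

### 2.3 The algorithmic design

We update the sparse block first, as recommended in [11, Section 4].

**Algorithm 1 (IALM).** Given $L_0,Y_0$, $\mu_0>0$ and $\rho>1$, put $\mu_k=\mu_0\rho^k$. For $k=0,1,\dots$, compute
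$$\begin{aligned}
\widehat Y_k&=\mathrm{clip}_\lambda\big(Y_k+\mu_k(D-L_k)\big),&\quad S_{k+1}&=D-L_k+(Y_k-\widehat Y_k)/\mu_k,\\
Y_{k+1}&=p(\widehat Y_k+\mu_kL_k),& L_{k+1}&=h(\widehat Y_k+\mu_kL_k)/\mu_k.
\end{aligned}$$

These are the usual two shrinkage steps and the multiplier update $Y_{k+1}=Y_k+\mu_k(D-L_{k+1}-S_{k+1})$. The parameters of [11] are
$$\lambda=n^{-1/2},\quad L_0=0,\quad Y_0=\frac{D}{\max\{\|D\|,\|D\|_\infty/\lambda\}},\quad \mu_0=\frac{1.25}{\|D\|},\quad\rho=1.6.\tag{2.2}$$
The updates give
$$\widehat Y_k\in\lambda\,\partial\|S_{k+1}\|_1,\qquad Y_{k+1}\in\partial\|L_{k+1}\|_*,\qquad \mu_k(L_{k+1}-L_k)=\widehat Y_k-Y_{k+1}.\tag{2.3}$$
The multipliers are bounded, so $(L_k,S_k)$ converges at rate $\rho^{-k}$ to a pair with sum $D$. It remains to identify this pair.

## 3 Convergence of IALM

### 3.1 Convergence analysis

Call a start *admissible* if $\|Y_0\|\le1$ and $\mu_0\,\mathrm{dist}(L_0)\le2n$. The start (2.2) is always admissible, because $\mathrm{dist}(0)\le\varphi^*\le\varphi(D)\le n\|D\|$.

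**Theorem 3.1.** *Let $D$ and $\lambda$ be arbitrary.*

1. *Suppose that $\varphi$ is $a$-sharp with $0<a\le1$ and that $1<\rho^2\le1+a^2/(36n)$. Then, from every admissible start, $L_k$ converges to a solution of (2.1) and $\mathrm{dist}(L_k)\le4n/\mu_k$.*
2. *If, for some $\rho>1$, $L_k$ converges to a solution from every admissible start, then $\varphi$ is $(2n/\beta)$-sharp.*

The proof is in Appendix A.3. The recovery proofs in [5, 6] bound $\varphi(L+H)-\varphi(L)$ below by a norm of $H$, so part 1 applies throughout their regimes.

A sharpness modulus cannot exceed the Lipschitz constant $\sqrt n+\lambda n$. For $\lambda=n^{-1/2}$, part 2 therefore forces $1-1/\rho\le n^{-1/2}$. Any proof for a dimension-free ratio must use more about the start than admissibility.

### 3.2 Complexity analysis

**Assumption 3.1.** $L_0=0$, $Y_0=\theta D$ with $0\le\theta\le\mu_0$, and $\mu_0\|L\|\le4$.

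For the analysis, replace each matrix $A$ by its symmetric dilation $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. This commutes with Algorithm 1, preserves $\|\cdot\|$ and $\|\cdot\|_\infty$, and doubles ranks. Ranks in the theorems refer to the original matrices. Let $P$ be the projector onto the range of $L$ and let $\Pi=I-P$. Then $\|Pe_i\|\le u$.

We split the multiplier into a low-rank history $G_k$ and a sparse history $N_k$. Put $t_k=\theta+\sum_{j<k}\mu_j$, $G_0=\theta L$, $N_0=\theta S$ and $F_0=t_1L$. Define
$$N_{k+1}=\mathcal P_\Omega\big[\mathrm{clip}_\lambda(t_{k+1}S+F_k)-F_k\big],\tag{3.1}$$
$$X_k=\mu_kL+G_k+N_{k+1},\qquad G_{k+1}=p(X_k)-N_{k+1},\tag{3.2}$$
$$F_{k+1}=G_{k+1}+\rho(G_{k+1}-G_k).\tag{3.3}$$
We will show that this recursion reproduces Algorithm 1 when $\|F_k\|_\infty$ stays small.

Let $Q_k$ and $P_k$ be the spectral projectors of $X_k$ and $\mu_kL$, respectively, for the eigenvalues of modulus greater than one. The weight
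$$w_k=\max_{i\le r}\min\{\mu_ks_i,\ 1/(\mu_ks_i)\}$$
measures how close the threshold $1/\mu_k$ is to a singular value of $L$. The next lemma ignores (3.1) and treats the $N_j$ as worst-case errors.

**Lemma 3.1.** *There are $c_*,C_0>0$ with the following property. Under Assumption 3.1, run (3.2) with any symmetric $N_1,\dots,N_{k+1}$ such that $\|N_j\|\le\varepsilon\le c_*K^{-3/2}$. Put $b=\max_{j\le k,\,i}\|Q_jN_{j+1}e_i\|$. Then $C_0K\varepsilon\le1/8$, and the following hold for $j\le k$.*

1. *For all $x$, $\|X_jx\|\le t_{j+1}\|Lx\|+C_0K\varepsilon\|x\|$. In particular, at most $2r$ eigenvalues of $X_j$ have modulus above $1/8$.*
2. *If $w_j\le c_0:=1/(16\beta)$, then every eigenvalue of $X_j$ has modulus at most $1/4$ or at least $1/(2w_j)$, and $\|Q_j-P_j\|\le w_j$.*
3. *For all $i$, $\|G_{j+1}e_i\|\le5u+CK\max_{l\le j}\|Q_lN_{l+1}e_i\|$.*
4. *$\gamma(G_{j+1})\le C(u^2+K^3b^2)$, $\|G_{j+1}\|_F\le C\sqrt r$, and $\|\Pi h(X_j)\Pi\|\le Cw_j$.*

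The proof is in Appendix A.4. The constants do not depend on the number of iterations. The lemma yields a sufficient condition for exact recovery.

**Theorem 3.2.** *There is $c>0$ with the following property. Suppose that Assumption 3.1 holds and that, for all $k\ge0$ and all $\Xi$ supported on $\Omega$,*
$$\|N_{k+1}\|\le cK^{-3/2},\qquad\|F_k\|_\infty\le\frac{\lambda}{3\beta},\qquad\|P\Xi\|_F\le\frac{\|\Xi\|_F}{8\rho}.\tag{3.4}$$
*Then the following hold for Algorithm 1.*

1. *For $k\ge1$,*
$$\|L_{k+1}-L\|\le\frac8{\mu_k},\qquad\|L_{k+1}-L\|_\infty\le\frac{\lambda}{\mu_k},\qquad\|S_{k+1}-S\|_\infty\le\frac{4\lambda}{\mu_k}.$$
2. *The rank of $L_k$ is nondecreasing and eventually equals $r$. The support of $S_k$ is nondecreasing and eventually equals $\Omega$.*
3. *$L$ is the unique solution of (2.1).*

The proof is in Appendix A.5. Spectral error $\epsilon/\mu_0$ is thus reached after $O(\log(1/\epsilon))$ iterations, each of which retains at most $r$ singular triplets.

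## 4 Corruption Specification

We now verify (3.4) in the two standard models.

### 4.1 Adversarial Corruption

**Theorem 4.1.** *For every $\rho>1$ there are $c,C>0$ with the following property. Suppose that Assumption 3.1 holds, that each row and column of $S$ has at most $\alpha n$ nonzero entries, and that*
$$\frac{C\nu r}{n}\le\lambda\le\frac{c}{K^{3/2}\alpha n}.\tag{4.1}$$
*Then all conclusions of Theorem 3.2 hold. The condition $\mu_0\|L\|\le4$ is automatic if $\mu_0\le2/\|D\|_F$.*

The proof is in Appendix A.6. The positions, signs and sizes of the errors are arbitrary. When $K$ is bounded, the permitted fraction has order $1/(\nu r)$, which is optimal for identifiability [15].

**Remark 4.1.** In this model the choice $\mu_0=1.25/\|D\|$ can fail. Take $L=\mathbf 1\mathbf 1^\top/n$ and $S=-M/(\alpha n)$, where $M$ has independent Bernoulli($\alpha$) entries and $\alpha$ is a small constant. Take $\lambda=C/n$. With high probability, (4.1) holds with $2\alpha$ in place of $\alpha$, while $\|D\|=O(n^{-1/2})$. By (2.3), $\|L_k\|\le(1+\lambda n)\beta/\mu_0=O(n^{-1/2})$ for all $k$, although $\|L\|=1$.

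### 4.2 Random Corruption

**Theorem 4.2.** *For every $\rho>1$ there is $c>0$ with the following property. Let $n\ge3$, $\lambda=n^{-1/2}$, $L_0=0$ and $Y_0=\theta D$. The parameters $\mu_0\in[1/\|D\|,2/\|D\|]$ and $\theta\in[0,\mu_0]$ may depend on $D$. Fix $L$ with*
$$K^{12}\nu^2r^{3/2}\log^2n\le c\sqrt n.\tag{4.2}$$
*Let the entries of $S$ be independent, symmetrically distributed, and nonzero with probability at most $\alpha$. Assume one of the following.*

- *(a) $\alpha\le cK^{-4}r^{-1/2}$.*
- *(b) $\alpha\le cK^{-4}$, the entries are identically distributed, and $\mathbb P(x\le|S_{il}|\le(1+y)x)\le y$ for all $x,y>0$.*

*Then all conclusions of Theorem 3.2 hold with probability at least $1-n^{-10}$.*

The proof is in Appendix A.7. The theorem includes the parameters (2.2). Case (a) allows arbitrary magnitudes. Case (b) allows a fraction independent of the rank when $K$ is bounded. It covers centered Gaussian and Cauchy errors of any scale, as well as the uniform error values used in [11].

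## 5 Conclusion

Geometric penalties are safe for IALM, over all admissible starts and for some ratio, exactly on sharp instances. For incoherent matrices with sparse enough corruption, every fixed ratio gives exact recovery at a dimension-free rate, with monotone rank and support.

The fixed-ratio results do not cover the whole recovery regime of PCP. They lose powers of $K$, and (4.2) stops near rank $n^{1/3}$, whereas [5] reaches rank of order $n/\log^2n$ under an additional incoherence condition. In the remaining range we obtain only the dimension-dependent ratio of Theorem 3.1. The constants have not been optimized.

## A Appendix: Supplementary Information

### A.1 Useful facts

**(F1)** We have $t_k\le\beta\mu_k$ and $\mu_k\le t_{k+1}\le2\beta\mu_k$. Summing two geometric series for each occupied dyadic interval gives $\sum_kw_k\le4\beta K$.

**(F2)** The function $\gamma$ is a norm, $\|A\|_\infty\le\gamma(A)$, and $\|B\circ A\|\le\gamma(A)\|B\|$ (Schur's inequality).

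**(F3)** Orthogonal projectors of equal rank satisfy $\|Q-Q'\|=\|Q(I-Q')\|$.

**(F4)** Let symmetric $X,\widetilde X$ have orthonormal eigenpairs $(x_a,\xi_a)$ and $(y_b,\zeta_b)$. For any scalar function $\psi$,
$$\xi_a^\top\big(\psi(X)-\psi(\widetilde X)\big)\zeta_b=\big(\psi(x_a)-\psi(y_b)\big)\,\xi_a^\top\zeta_b.$$
So, in the basis $\{\xi_a\zeta_b^\top\}$, the coordinates of $\psi(X)-\psi(\widetilde X)$ are those of $X-\widetilde X$ multiplied by divided differences of $\psi$. In particular, $\|\psi(X)-\psi(\widetilde X)\|_F\le\mathrm{Lip}(\psi)\|X-\widetilde X\|_F$.

**(F5)** In dimension at most $2n$, each of the following holds with probability at least $1-n^{-40}$.

- A symmetric matrix with independent centered entries in $[-1,1]$, whose variances sum to at most $\sigma^2$ in each row, has norm at most $C(\sigma+\sqrt{\log n})$ [2].
- A sum $Z$ of independent positive semidefinite matrices of norm at most $R$ satisfies $\|Z\|\le C(\|\mathbb EZ\|+R\log n)$ [16].
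- A sum $\sum_i\pm a_i$ with independent uniform signs has modulus at most $C\|a\|\sqrt{\log n}$ (Hoeffding's inequality).

### A.2 Key lemmas

**Lemma A.1.** *On a Euclidean space, let $0\preceq\mathsf H_j\preceq I$, let $\mathsf Q_j$ be orthogonal projectors, and let $\mathsf P_0\preceq\mathsf P_1\preceq\cdots$ be orthogonal projectors. Suppose that, for $j<k$,*
$$\|\mathsf H_j-\mathsf P_j\|\le Aw_j,\qquad\|\mathsf Q_j-\mathsf P_j\|\le Aw_j,\qquad x_{j+1}=(I-\mathsf H_j)x_j+y_j,\qquad y_j=\mathsf Q_jy_j.$$
*Then $\|x_k\|\le\|x_0\|+(1+8\beta AK)\max_{j<k}\|y_j\|$.*

*Proof.* Unroll the recursion, and note that each $I-\mathsf H_j$ has norm at most one. For $j\le k-2$, the first factor applied to $y_j$ is
$$(I-\mathsf H_{j+1})\mathsf Q_j=(I-\mathsf H_{j+1})(\mathsf Q_j-\mathsf P_j)+(\mathsf P_{j+1}-\mathsf H_{j+1})\mathsf P_j.$$
Its norm is at most $A(w_j+w_{j+1})$. Sum over $j$ using (F1). ∎

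**Lemma A.2.** *Let $M,\overline M,F$ be symmetric of order $2n$. Suppose that $M$ has entries in $\{0,1\}$, that $\overline M$ has entries in $[0,q]$, and that $\|M-\overline M\|\le C\sqrt n$. Suppose also that, for some $f\ge r/n$,*
$$\gamma(F)\le f,\qquad\max_i\|Fe_i\|^2\le f,\qquad\|F\|_F^2\le Cr.\tag{A.1}$$
*Then $\|M\circ|F|\|\le C\sqrt r\,(q+\eta)$, where $\eta=n^{3/2}f^2/r$.*

*Proof.* Put $g_i=\|Fe_i\|+\sqrt{r/n}$ and $T_{il}=F_{il}^2/(g_ig_l)$. By Cauchy–Schwarz,
$$\|M\circ|F|\|^2\le\|M\circ T\|\,\|M\circ gg^\top\|.$$
Since $Tg\le g$ entrywise, the Schur test gives $\|T\|\le1$. Write $M=\overline M+(M-\overline M)$ and use (F2) to get
$$\|M\circ T\|\le q+C\sqrt n\,f^2n/r=q+C\eta,\qquad\|M\circ gg^\top\|\le C(qr+\sqrt n f)\le Cr(q+\eta).$$
Multiplying these bounds proves the lemma. ∎

### A.3 Proof of Theorem 3.1

No dilation is used here, and all norms in this proof are Frobenius norms unless marked otherwise.

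**Part 1.** Let $Y^*$ be a dual solution. Then $Y^*\in\partial\|L^*\|_*\cap\lambda\,\partial\|D-L^*\|_1$ for every solution $L^*$. Put
$$V_k=\mu_k^2\,\mathrm{dist}(L_k)^2+\|Y_k-Y^*\|^2.$$
Fix $k$, let $L^*$ be the solution nearest to $L_k$, and write $Z=D-S_{k+1}$. Define
$$\xi=Y_k-Y^*,\quad\zeta=\mu_k(L_k-L^*),\quad\xi^+=Y_{k+1}-Y^*,\quad\zeta^+=\mu_k(L_{k+1}-L^*),$$
$$E=\widehat Y_k-Y_k=\mu_k(Z-L_k),\qquad \Gamma=\mu_k\big(\|L_{k+1}\|_*+\lambda\|S_{k+1}\|_1-\varphi^*+\langle Y^*,Z-L_{k+1}\rangle\big).$$
The subgradient inequalities for $Y^*$ and for (2.3) give $0\le\Gamma\le\langle\xi^+,\zeta^+\rangle-\langle\xi+E,\zeta+E\rangle$. Since $\xi^++\zeta^+=\xi+\zeta+E$, we obtain the usual ADMM estimate
$$\|\xi^+\|^2+\|\zeta^+\|^2\le V_k-\|E\|^2-2\Gamma.\tag{A.2}$$
In particular, $V_1\le\rho^2V_0\le2(4n^2+4n)\le16n^2$.

Now let $k\ge1$ and assume $V_k\le16n^2$. We have $E=(Y_{k+1}-Y_k)+\mu_k(L_{k+1}-L_k)$, and the two terms have nonnegative inner product by monotonicity of the subdifferential. Hence
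$$\mu_k\|Z-L_{k+1}\|=\|Y_{k+1}-Y_k\|\le\|E\|.$$
Put $d=\mu_k\,\mathrm{dist}(L_{k+1})$, so that $d\le4n$ by (A.2). The nuclear norm is $\sqrt n$-Lipschitz and $\|Y^*\|\le\sqrt n$. Sharpness at $Z$ therefore gives
$$ad\le\mu_k(\varphi(Z)-\varphi^*)+a\|E\|\le\Gamma+3\sqrt n\,\|E\|.$$
It follows that $\|E\|^2+2\Gamma\ge\min\{ad,\ a^2d^2/(36n)\}=a^2d^2/(36n)$. By (A.2),
$$V_{k+1}\le V_k-\frac{a^2d^2}{36n}+(\rho^2-1)d^2\le V_k.$$
Thus $\mathrm{dist}(L_k)\le4n/\mu_k$ for all $k$, and the limit of $L_k$ is a solution.

**Part 2.** Let $A$ be a non-solution and let $E\in\partial\varphi(A)$. Write $E=Y_0-Y'$ with $Y_0\in\partial\|A\|_*$ and $Y'\in\lambda\,\partial\|D-A\|_1$. The start $L_0=A$, $Y_0$, $\mu_0=2n/\mathrm{dist}(A)$ is admissible. For every $k$,
$$Y'=\mathrm{clip}_\lambda(Y'+\mu_k(D-A)),\qquad Y_0=p(Y_0+\mu_kA).$$
Put $\xi=Y_k-Y_0$, $\zeta=\mu_k(L_k-A)$ and $W_k=(\|\xi\|^2+\|\zeta\|^2)^{1/2}$. Firm nonexpansiveness of $\mathrm{clip}_\lambda$ gives
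$$\widehat Y_k-Y'=\tfrac12(\xi-\zeta+E)+\omega,\qquad\|\omega\|\le\tfrac12\|\xi-\zeta+E\|.$$
Therefore
$$\|(\widehat Y_k+\mu_kL_k)-(Y_0+\mu_kA)\|=\|\tfrac12(\xi+\zeta-E)+\omega\|\le W_k+\|E\|.$$
Firm nonexpansiveness of $p$ now gives $W_{k+1}\le\rho(W_k+\|E\|)$. Since $W_0=0$, we get $\|L_k-A\|\le W_k/\mu_k\le\beta\|E\|/\mu_0$. The limit of $L_k$ is a solution, so $\|E\|\ge2n/\beta$.

Finally, suppose that $\varphi(B)-\varphi^*<a'\,\mathrm{dist}(B)$ for some $B$ and some $0<a'<2n/\beta$. A minimizer of $\varphi(\cdot)+a'\|\cdot-B\|$ is then a non-solution with a subgradient of norm at most $a'$. This contradicts the bound just proved. ∎

### A.4 Proof of Lemma 3.1

Take $C_0=2+128\beta^2$ and $c_*=1/(8C_0)$. We have $\|G_j\|\le4$, by Assumption 3.1 for $j=0$ and by (3.2) for $j\ge1$.

Let $\Phi_j=I-\big(I+(h(X_j)^2)^{1/2}\big)^{-1}$. Then $0\preceq\Phi_j\preceq I$, $\Phi_j=Q_j\Phi_jQ_j$, and $p(X_j)=(I-\Phi_j)X_j$. So (3.2) is the preconditioned step
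$$G_{j+1}=(I-\Phi_j)(G_j+\mu_jL)-\Phi_jN_{j+1}.$$
Consequently $G_j=Z_jL+B_j$, where $Z_0=\theta I$, $B_0=0$ and
$$Z_{j+1}=(I-\Phi_j)(Z_j+\mu_jI),\qquad B_{j+1}=(I-\Phi_j)B_j-\Phi_jN_{j+1}.$$
In particular, $\|Z_j\|\le t_j$.

**Parts 1 and 2.** We use induction on $j$. Part 2 for $l<j$ gives
$$\|\Phi_l-P_l\|\le16\beta w_l,\qquad\|Q_l-P_l\|\le16\beta w_l.$$
Indeed, $\|\Phi_l-Q_l\|\le2w_l$ when $w_l\le c_0$, and otherwise both left sides are at most one. Lemma A.1, applied to the vectors $B_lx$, yields
$$\|B_jx\|\le(C_0-1)K\max_{l<j}\|Q_lN_{l+1}x\|.\tag{A.3}$$
Since $X_j=(Z_j+\mu_jI)L+B_j+N_{j+1}$, the inequality in part 1 follows. Restricting it to $\ker L$ gives the eigenvalue count.

Suppose that $w_j\le c_0$, and let $m=\operatorname{rank}P_j$. Part 1 gives $\|X_j(I-P_j)\|\le2\beta w_j+1/8\le1/4$. So at most $m$ eigenvalues of $X_j$ have modulus above $1/4$.

The $m$ nonzero eigenvalues of $\mu_jLP_j$ have modulus at least $1/w_j$, and $\|X_j-\mu_jLP_j\|\le5$. By Weyl's inequality, $m$ eigenvalues of $X_j$ have modulus at least $1/w_j-5\ge1/(2w_j)$. Hence $\operatorname{rank}Q_j=m$ and $\|Q_j(I-P_j)\|\le2w_j\|X_j(I-P_j)\|\le w_j$. Now (F3) proves part 2. Note that (A.3) then holds up to $j=k+1$.

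**Part 3.** We have $\|Z_jL\|=\|G_j-B_j\|\le5$ and $Z_jL=Z_jLP$. Thus $\|Z_jLe_i\|\le5u$ for $j\le k+1$. Add (A.3) with $x=e_i$.

**Part 4.** Write $G=G_{j+1}=PG+\Pi GP+\Pi G\Pi$. By part 3, the first two terms have $\gamma$-norm at most $Cu(u+Kb)$. Their Frobenius norms are at most $C\sqrt r$. Since
$$G_{l+1}=G_l+\mu_lL-h(X_l),\tag{A.4}$$
the third term equals $-\sum_{l\le j}\Pi h(X_l)\Pi$.

Put $g(x)=h(x)/x^2$, with $g(0)=0$, and $A_l=Q_lX_l\Pi=Q_l(B_l+N_{l+1})\Pi$. Then
$$\Pi h(X_l)\Pi=A_l^\top g(X_l)A_l.$$
By parts 1 and 2, $g(X_l)$ has rank at most $2r$ and norm at most $Cw_l$. By (A.3) and $\Pi e_i=e_i-Pe_i$,
$$\|A_l\|\le C_0K\varepsilon,\qquad\|A_le_i\|\le CK(b+\varepsilon u).$$
This proves $\|\Pi h(X_l)\Pi\|\le Cw_l$. Summing with (F1) gives
$$\gamma(\Pi G\Pi)\le CK^3(b+\varepsilon u)^2,\qquad\|\Pi G\Pi\|_F\le C\sqrt r\,K^3\varepsilon^2.$$
Since $K^3\varepsilon^2\le1$, part 4 follows. ∎

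### A.5 Proof of Theorem 3.2

Put $\varepsilon=cK^{-3/2}$ and $f=\lambda/(3\beta)<\lambda/3$.

**Step 1: the recursion reproduces the algorithm.** We claim that
$$\mathrm{clip}_\lambda(N_k+\mu_kS+F_k)=N_{k+1}+F_k.\tag{A.5}$$
Outside $\Omega$, both sides equal $F_k$. Fix an entry of $S$ with value $s>0$, and read the following formulas at that entry. The case $s<0$ is symmetric.

By (3.1), $N_{k+1}=\min\{t_{k+1}s,\ \lambda-F_k\}\ge0$. If $N_k=t_ks$, then (A.5) is (3.1). If $N_k=\lambda-F_{k-1}$, then $\mu_ks\ge t_ks/\beta\ge(\lambda-f)/\beta>2f$. Hence
$$N_k=\lambda-F_{k-1}\quad\Longrightarrow\quad t_{k+1}s+F_k\ge N_k+\mu_ks+F_k>\lambda,\tag{A.6}$$
and both sides of (A.5) equal $\lambda$. This proves the claim.

Suppose that $Y_k=G_k+N_k$ and $F_k=G_k+\mu_k(L-L_k)$, as holds for $k=0$. Then $Y_k+\mu_k(D-L_k)=N_k+\mu_kS+F_k$. By (A.5), $\widehat Y_k=N_{k+1}+F_k$, and so $\widehat Y_k+\mu_kL_k=X_k$. Algorithm 1 and (A.4) give
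$$Y_{k+1}=G_{k+1}+N_{k+1},\quad\mu_k(L-L_{k+1})=G_{k+1}-G_k,\quad\mu_k(S-S_{k+1})=N_{k+1}-N_k.\tag{A.7}$$
Together with (3.3), this continues the induction.

**Step 2: errors and support.** By (3.3), $G_{k+1}$ is a convex combination of $F_{k+1}$ and $G_k$. Also $G_0=(\theta/t_1)F_0$. Thus $\|G_k\|_\infty\le f$. Part 1 now follows from (A.7), $\|G_k\|\le4$ and $\|N_k\|_\infty\le2\lambda$ for $k\ge1$.

By (A.7), $S_k$ vanishes outside $\Omega$. If $S_k$ is nonzero at an entry with $s>0$, then clipping was active there, so $N_k=\lambda-F_{k-1}$. By (A.6), $S_{k+1}$ is also nonzero there. The support is therefore nondecreasing, and it reaches $\Omega$ because $S_k\to S$.

**Step 3: rank.** Lemma 3.1(1) gives $\operatorname{rank}L_k\le r$. Equality holds eventually because $L_k\to L$.

Let $\mathcal E$ be the span of the eigenvectors of $X_k$ with eigenvalue above one. Its dimension is the original rank of $L_{k+1}$, and we may assume $\mathcal E\ne\{0\}$. We show that
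$$\mu_k\,x^\top Lx>2\varepsilon\qquad\text{for all unit }x\in\mathcal E.\tag{A.8}$$
For $k=0$, this follows from $X_0=t_1L+N_1$ and $t_1\le2\mu_0$.

For $k\ge1$, put $A=X_k-Y_k=\mu_kL+N_{k+1}-N_k$. Let $\sigma$ be the least eigenvalue of the compression of $A$ to $\mathcal E$, with unit eigenvector $v$. In
$$Av=(X_k-I)v+(I-Y_k)v,$$
the first term lies in $\mathcal E$ and has nonnegative inner product with $v$. Since $0\preceq I-Y_k\preceq2I$, we get $\|(I-Y_k)v\|^2\le2v^\top(I-Y_k)v\le2\sigma$. The component of $Av$ in $\mathcal E$ is $\sigma v$, so $\|Av\|\le\sigma+\sqrt{2\sigma}$. Lemma 3.1(1) gives
$$1\le\|X_kv\|\le2\beta(\sigma+\sqrt{2\sigma}+2\varepsilon)+1/8.$$
For small $c$ this forces $\sigma>4\varepsilon$, which proves (A.8).

Now $X_{k+1}=p(X_k)+\mu_{k+1}L+N_{k+2}-N_{k+1}$. By (A.8), $x^\top X_{k+1}x>1$ for all unit $x\in\mathcal E$. The min-max principle gives $\operatorname{rank}L_{k+2}\ge\operatorname{rank}L_{k+1}$.

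**Step 4: optimality.** Put $\mathcal T(A)=A-\Pi A\Pi$. By (3.4), $\|\mathcal T\Xi\|_F\le\|\Xi\|_F/(4\rho)$ for symmetric $\Xi$ supported on $\Omega$. Let $A_k=G_k-G_{k-1}$, which is a bounded sequence. We use three facts.

- By Lemma 3.1(4) and (A.4), $\Pi A_k\Pi\to0$.
- Every cluster point of $Y_k$ lies in $\partial\|L\|_*$, on which $\mathcal T$ is constant. So $\mathcal T(Y_{k+1}-Y_k)\to0$.
- For large $k$, $N_{k+1}=\lambda\operatorname{sgn}(S)-\mathcal P_\Omega F_k$.

Combining them with $Y_k=G_k+N_k$ gives
$$A_{k+1}=\mathcal T\mathcal P_\Omega\big((1+\rho)A_k-\rho A_{k-1}\big)+o(1).$$
Thus $\limsup\|A_k\|_F\le\frac34\limsup\|A_k\|_F$, and $A_k\to0$. Any cluster point $Y\in\partial\|L\|_*$ therefore satisfies
$$\mathcal P_\Omega Y=\lambda\operatorname{sgn}(S),\qquad\|\mathcal P_{\Omega^c}Y\|_\infty\le\lambda/3,\qquad\|Y\Pi\|\le1/8.$$
The last bound uses $\|p(X_k)\Pi\|\le\|X_k\Pi\|\le1/8$. This is a strict certificate in the sense of [6]. For symmetric $H$, the subgradient inequalities give
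$$\varphi(L+H)-\varphi(L)\ge\tfrac78\|\Pi H\Pi\|_*+\tfrac23\lambda\|\mathcal P_{\Omega^c}H\|_1.$$
If the right side vanishes, then $H=\mathcal TH$ is supported on $\Omega$, so $H=0$. ∎

### A.6 Proof of Theorem 4.1

Put $\varepsilon=2\lambda\alpha n\le2cK^{-3/2}$. We prove $\|F_k\|_\infty\le\lambda/(3\beta)$ by induction. It holds for $k=0$ because $\|F_0\|_\infty\le8u^2$.

Suppose that it holds up to $k$. Then each row and column of $N_1,\dots,N_{k+1}$ has absolute sum at most $\varepsilon$. Hence $\|N_j\|\le\varepsilon$, and Lemma 3.1 applies. For $j\le k$,
$$\|Q_je_l\|=\|Q_jp(X_j)e_l\|\le\|G_{j+1}e_l\|+b\le5u+CKb.$$
Expanding $N_{j+1}e_i$ in coordinates gives $b\le\varepsilon(5u+CKb)$. So $b\le10\varepsilon u$ for small $c$. Lemma 3.1(4) and $\gamma(G_0)\le4u^2$ now give $\|F_{k+1}\|_\infty\le C'u^2$, where $C'$ depends only on $\rho$. The induction closes if the constant $C$ in (4.1) is at least $3\beta\max\{C',8\}$.

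A vector $x$ with at most $\alpha n$ nonzero entries satisfies $\|Px\|\le u\|x\|_1\le u\sqrt{\alpha n}\,\|x\|$. By (4.1), $u^2\alpha n\le c/C$. This gives the last condition in (3.4), and Theorem 3.2 applies.

That condition also gives $\|\mathcal P_\Omega L\|_F^2=\langle P\,\mathcal P_\Omega L,L\rangle\le\frac18\|\mathcal P_\Omega L\|_F\|L\|_F$. Hence $\|D\|_F\ge\frac78\|L\|_F$, which proves the final claim. ∎

### A.7 Proof of Theorem 4.2

We use the leave-one-out method, as in [7, 8]. Two further points need care here: the time horizon is infinite, and $(\mu_0,\theta)$ depends on the data.

Put $\bar u=u\sqrt{\log n}$, and increase $\alpha$ to its permitted upper bound. By (4.2), $n$ is large when $c$ is small, and
$$\alpha\ge n^{-1/2},\qquad\bar u^2\le cK^{-12}n^{-1/2},\qquad n^{3/2}\bar u^4/\sqrt r\le cK^{-12}.\tag{A.9}$$
Set $\varepsilon=\delta K^{-2}$. We choose large constants $C_1,C_2,C_3\ge1$ and then small constants $\delta$ and $c$, in this order. The generic constant $C$ depends on none of them.

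**Part 1: concentration.** Given $|S|$, the signs of $S$ are independent and uniform. Put $M_x=\mathbf 1\{|S|>x\}$ and $E_x=\operatorname{sgn}(S)\circ M_x$ for $x\ge0$. Given $|S|$, there are at most $n^2+1$ distinct masks $M_x$, and
$$\mathrm{clip}_\lambda(tS)=\lambda\int_0^1E_{\lambda y/t}\,dy.\tag{A.10}$$
In case (a), let $\mathcal X=\{0\}$. In case (b), the magnitudes have no positive atoms. We then choose $\mathcal X\subset[0,\infty]$ with at most $n+2$ points, including $0$ and $\infty$, such that $\mathbb P(x<|S_{il}|\le x')\le1/n$ for consecutive points.

By (F5), (A.9) and a union bound, the following hold with probability at least $1-n^{-11}$.

- **(E1)** Each column of $\Omega$ has at most $C\alpha n$ elements, and $\|\sum_{l:(l,i)\in\Omega}Pe_le_l^\top P\|\le C\alpha$ for each $i$. Hence $\|P\Xi\|_F\le C\sqrt\alpha\,\|\Xi\|_F$ for all $\Xi$ supported on $\Omega$.
- **(E2)** $\|E_x\|\le C\sqrt{\alpha n}$ for all $x$. By (A.10), $\|\mathrm{clip}_\lambda(tS)\|\le C\sqrt\alpha$ for all $t>0$.
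- **(E3)** $\|M_x-\mathbb EM_x\|\le C\sqrt n$ for all $x\in\mathcal X$.
- **(E4)** $\|L\|\le\frac32\|D\|$.

For (E4), let $a_1,a_2$ be the leading left and right singular vectors of the original $L$. Their entries are bounded by $u$, so Hoeffding's inequality gives $|a_1^\top Sa_2|\le C\bar u\|S\|\le(\|D\|+\|L\|)/5$. Now use $\|L\|=a_1^\top(D-S)a_2$.

**Part 2: auxiliary runs.** Let $m_0=\max\{\|L\|,\|S\|_\infty\}$, which is determined by $|S|$. On (E4), we have $1/(2nm_0)\le\mu_0\le5/m_0$ and $\mu_0\|L\|\le3$. In particular, Assumption 3.1 holds.

Consider the grid of pairs $(\mu_0',\theta')$ with
$$m_0\mu_0'\in(1+n^{-3})^{\mathbb Z}\cap[1/(2n),6],\qquad\mu_0'\|L\|\le4,\qquad\theta'/\mu_0'\in n^{-3}\mathbb Z\cap[0,1].$$
It has at most $n^7$ points. One of them satisfies
$$\tau:=\mu_0/\mu_0'\in[1-n^{-3},1],\qquad|\tau\theta'-\theta|\le n^{-3}\mu_0.\tag{A.11}$$

For every grid point and every $i\le2n$, run (3.1)–(3.3) with these parameters and with row and column $i$ deleted from $\Omega$. Mark its quantities with primes. Given $|S|$, this run is independent of the signs in column $i$.

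Call $k$ *regular* for the run if $\|N_j'\|\le\varepsilon$ for $1\le j\le k+1$. Let $R_k$ be the spectral projector of $X_k'$ for moduli above $1/4$. For regular $k$, its rank is at most $2r$. We claim that, with probability at least $1-n^{-11}$,
$$\|R_k\,\mathrm{clip}_\lambda(tS)e_i\|\le C\bar u\quad\text{for all runs, all regular }k\text{ and all }t>0.\tag{A.12}$$

By (F1), at most $Cn^2$ indices have $w_k'\ge1/n$. Apply Hoeffding's inequality to orthonormal bases of the ranges of $P$ and of the corresponding regular $R_k$. A union bound gives
$$\|PE_xe_i\|\le C\sqrt{r\log n},\qquad\|R_kE_xe_i\|\le C\sqrt{r\log n}$$
for these $k$, all $x$ and all runs. For the other regular indices, Lemma 3.1(2) gives $R_k=Q_k'$ and $\|R_k-P_k'\|\le1/n$. Since $P_k'\preceq P$, the same bound holds for them. Now (A.10) proves (A.12).

**Part 3: induction.** Work on all these events, and fix the grid point in (A.11). For each $i$, put $\Delta_k=G_k-\tau G_k'$. We prove that, for all $i$ and all $k\ge1$,
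$$\|N_k\|\le\varepsilon,\quad\|N_k'\|\le\varepsilon,\quad\|\Delta_k\|_F\le C_1K\bar u,\quad\|Q_{k-1}N_ke_i\|\le C_2K\bar u.\tag{A.13}$$
Note that $\|\Delta_0\|_F=|\theta-\tau\theta'|\,\|L\|_F\le u$.

Let $k\ge0$, and assume (A.13) at the indices $1,\dots,k$. Write $F=F_k$ and $t=t_{k+1}$. By Lemma 3.1, or directly when $k=0$, we have $\|F\|\le C$, and $F$ satisfies (A.1) with
$$f=C_3K^5\bar u^2\le\lambda/(3\beta).\tag{A.14}$$
Since $N_j'e_i=0$ for $j\ge1$, Lemma 3.1(3) also gives $\|F_k'e_i\|\le Cu$. By (A.9), the number $\eta$ of Lemma A.2 satisfies $\sqrt r\,\eta\le C_3^2cK^{-2}$. We now prove the four bounds at $k+1$.

*First bound.* Put $J=N_{k+1}-\mathrm{clip}_\lambda(tS)$. The map $y\mapsto\mathrm{clip}_\lambda(z+y)-y$ is 1-Lipschitz, so $|J|\le M_0\circ|F|$. In case (a), Lemma A.2 gives $\|J\|\le C\sqrt r(\alpha+\eta)$.

In case (b), let $x$ be the largest point of $\mathcal X$ below $(\lambda-f)/t$. Let $x'$ be the smallest point that is at least $(\lambda+f)/t$. Then $J=0$ where $|S|\le x$, and $J=-F$ where $|S|>x'$. Thus
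$$|J+M_{x'}\circ F|\le(M_x-M_{x'})\circ|F|.$$
The entries of $\mathbb E(M_x-M_{x'})$ are at most $2f/(\lambda-f)+2/n\le5\sqrt nf\le5\eta$. Also $(\mathbb EM_{x'})\circ F$ is a multiple of $F$ by a number in $[0,\alpha]$. By (E3), (F2) and Lemma A.2,
$$\|J\|\le C\alpha+C\sqrt nf+C\sqrt r\,\eta\le C(\alpha+\sqrt r\,\eta).$$
In both cases, (E2) yields $\|N_{k+1}\|\le C(\sqrt c+C_3^2c)K^{-2}\le\varepsilon/4$.

*Second bound.* Put $v=\mathrm{clip}_\lambda(tS)e_i$ and $W=ve_i^\top+e_iv^\top$. Then $v_i=0$ and $\|W\|\le2\|v\|\le C\sqrt\alpha\le\varepsilon/8$. Define $\Xi$, which is symmetric and supported on $\Omega$, by
$$N_{k+1}-\tau N_{k+1}'=W+\Xi.$$
In row and column $i$, we have $|\Xi|=|J|\le|F-\tau F_k'|+|F_k'|$. Elsewhere on $\Omega$,
$$\tau N_{k+1}'=\mathrm{clip}_{\tau\lambda}(\tau t_{k+1}'S+\tau F_k')-\tau F_k'.$$
We turn this expression into $N_{k+1}$ by three replacements.

- Replacing $\tau F_k'$ by $F$ changes an entry by at most $|F-\tau F_k'|$.
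- Replacing $\tau\lambda$ by $\lambda$ changes it by at most $\lambda n^{-3}$.
- Replacing $\tau t_{k+1}'$ by $t$ changes it by at most $4\lambda n^{-3}$. Indeed, $|\tau t_{k+1}'-t|\le n^{-3}t$ by (A.11), and both clips saturate where $t|S|>4\lambda$.

By (3.3), and $F_0-\tau F_0'=\Delta_0$ when $k=0$, it follows that
$$\|\Xi\|_F\le\|F-\tau F_k'\|_F+Cu\le CC_1K\bar u\le\varepsilon/8.\tag{A.15}$$
Hence $\|N_{k+1}'\|\le\varepsilon$, and $k$ is regular.

*Third bound.* Write $R=R_k$ and set
$$\widetilde X=\tau X_k'+(I-R)W(I-R).$$
This matrix agrees with $\tau X_k'$ on the range of $R$ and has norm at most $1/2$ on its kernel. So $h(\widetilde X)=h(\tau X_k')$, and $\widetilde X$ commutes with $Q_k'$. We have
$$X_k-\widetilde X=\Delta_k+\Xi+\widetilde W,\qquad\widetilde W:=W-(I-R)W(I-R).$$
Lemma 3.1(3) gives $\|Re_i\|\le4\|p(X_k')e_i\|=4\|G_{k+1}'e_i\|\le20u$. With (A.12), we obtain
$$\|\widetilde W\|_F\le2\big(\|Rv\|+\|v\|\,\|Re_i\|\big)\le C\bar u.\tag{A.16}$$

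By (F4), $h(X_k)-h(\widetilde X)=\mathsf H_k(X_k-\widetilde X)$, where $\mathsf H_k$ multiplies coordinates by divided differences of $h$. We take the eigenbasis of $\widetilde X$ to diagonalize $Q_k'$ as well. At equal eigenvalues, we use the multiplier $1$ if their modulus exceeds one, and $0$ otherwise. Then $0\preceq\mathsf H_k\preceq I$ on the space of all $2n\times2n$ matrices. Define orthogonal projectors on this space by
$$\mathsf Q_k(A)=A-(I-Q_k)A(I-Q_k'),\qquad\mathsf P_k(A)=A-(I-P_k)A(I-P_k).$$
The $\mathsf P_k$ are nested. Since $h$ vanishes on $[-1,1]$, we have $\mathsf H_k=\mathsf Q_k\mathsf H_k\mathsf Q_k$. We claim that
$$\|\mathsf H_k-\mathsf P_k\|\le Cw_k,\qquad\|\mathsf Q_k-\mathsf P_k\|\le Cw_k.\tag{A.17}$$

This is trivial if $w_k>c_0/2$. Otherwise $w_k'\le2w_k$ and $P_k'=P_k$, so Lemma 3.1(2) gives $\|\mathsf Q_k-\mathsf P_k\|\le3w_k$. It also shows that the eigenvalues of $X_k$ and $\widetilde X$ have modulus at least $1/(8w_k)$ on the ranges of $Q_k$ and $Q_k'$, respectively, and at most $1/2$ on their kernels. If at least one of two eigenvalues is large, the divided difference of $p$ between them is at most $32w_k$. Hence $\|\mathsf H_k-\mathsf Q_k\|\le32w_k$, and (A.17) follows.

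Applying (A.4) to both runs gives
$$\Delta_{k+1}=(I-\mathsf H_k)\Delta_k+y_k,\qquad y_k=\big[\tau h(X_k')-h(\tau X_k')\big]-\mathsf H_k(\Xi+\widetilde W).$$
The bracket vanishes on $\ker Q_k'$ and has Frobenius norm at most $(1-\tau)\sqrt{2r}\le u$. In particular, $y_k=\mathsf Q_ky_k$.

By Lemma 3.1(1), $\|Q_k\Pi\|\le\|X_k\Pi\|\le CK\varepsilon$, and likewise for $Q_k'$. Together with (E1), this gives
$$\|\mathsf Q_k\Xi\|_F\le\|Q_k\Xi\|_F+\|\Xi Q_k'\|_F\le C(\sqrt\alpha+K\varepsilon)\|\Xi\|_F.$$
By (A.15) and (A.16),
$$\|y_k\|_F\le C\bar u\big(1+C_1(\sqrt c+\delta)\big)\le2C\bar u,$$
provided $\sqrt c+\delta\le1/C_1$. The same estimates hold at all earlier indices. Lemma A.1 therefore gives $\|\Delta_{k+1}\|_F\le u+CK\bar u$. This is at most $C_1K\bar u$ for a suitable $C_1$.

*Fourth bound.* Let $\chi(x)=\min\{1,\max\{0,2|x|-1\}\}$. This function is 2-Lipschitz, and it satisfies $Q_k=Q_k\chi(X_k)$ and $\chi(\widetilde X)=\chi(\widetilde X)R$. Since $N_{k+1}e_i=v+\Xi e_i$, (F4) gives
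$$\|Q_kN_{k+1}e_i\|\le\|Rv\|+2\|X_k-\widetilde X\|_F\|v\|+\|\Xi\|_F\le CC_1K\bar u.$$
This fixes $C_2$ and completes the induction.

Finally, (A.13), (A.14) and (E1) give the three conditions in (3.4) when $\delta$ and $c$ are small. Theorem 3.2 completes the proof. ∎
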